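# Minimax regression from geodesic distances and the volume density on closed Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelletier's kernel regression estimator on a closed Riemannian manifold uses each covariate only through its geodesic distance to the evaluation point and the volume density between the two. We ask how well any estimator can do with this information. The regression function is twice continuously differentiable, the design density is Lipschitz and positive, and the errors are independent of the design, symmetric and bounded by a known $\sigma\in[0,1]$. The minimax quadratic risk is determined up to constants, uniformly in $\sigma$, in two settings: from distances alone, on every closed manifold of dimension $d\ge2$; and from distances and volume densities, at points where the Ricci eigenvalues are distinct. For noiseless responses, the best kernel rate $n^{-4/(d+2)}$ is optimal in the first setting exactly when $d\ge6$, and in the second exactly when $d\ge7$. It is improved by a logarithmic factor one dimension lower, and by a power of $n$ below that.

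**Index Terms** — Nonparametric regression, Riemannian manifolds, Volume density function, Minimax lower bounds, Small noise.

## 1 Introduction

When a covariate takes its values in a sphere, a rotation group or another Riemannian manifold, it is natural to smooth the responses by means of scalar geometric quantities, which require no chart. Pelletier [13, 14] does so with the geodesic distance $d_g$ and the volume density function $\theta$. On a closed manifold of dimension $d$, his regression estimator has mean integrated squared error $O(n^{-4/(d+4)})$. Later work includes local linear methods [5, 10] and further analysis of kernel smoothing [1].

At a fixed positive noise level, this is the optimal rate of Stone [17]. But the variance term in [14, Theorem 3.6] is proportional to the conditional variance of the response, so that theorem does not settle what can be done when the noise is small or absent. For estimators that know the positions of the covariates, this regime is well understood. The noiseless squared error is of order $n^{-4/d}$, up to logarithms in the uniform norm [2, 11], and the dependence on the noise level is studied in [6]. Local averages behave differently, because the slope of the regression function makes the random design act as noise; see [15] and [3, Chapter 15]. A lower bound for all estimators based on distances is given in [4], in a different situation, where the obstruction is an irregular boundary of the support.

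In this paper, we determine the best rate attainable by an arbitrary function of the data that enter Pelletier's estimator. For noiseless responses, the orders of the quadratic risk are as follows. The last column holds at points where the Ricci tensor has $d$ distinct eigenvalues.

| $d$ | Kernel estimator, best bandwidth | Minimax from $d_g$ | Minimax from $d_g$ and $\theta$ |
|---|---|---|---|
| 2 | $n^{-1}$ | $n^{-8/5}$ | not covered |
| 3 | $n^{-4/5}$ | $n^{-1}$ | $n^{-8/7}$ |
| 4 | $n^{-2/3}$ | $n^{-8/11}$ | $n^{-4/5}$ |
| 5 | $n^{-4/7}$ | $(n\log n)^{-4/7}$ | $n^{-8/13}$ |
| 6 | $n^{-1/2}$ | $n^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $\ge7$ | $n^{-4/(d+2)}$ | $n^{-4/(d+2)}$ | $n^{-4/(d+2)}$ |

For independent, symmetric and bounded errors, a single equation gives the minimax rate at every noise level, and connects this table to $n^{-4/(d+4)}$.

The idea is the following. The data locate each covariate on a level set of dimension $k=d-1$ or $k=d-2$. On such a set the regression function is nearly affine, and its values have a density that behaves like $x^{k/2-1}$ at distance $x$ from their maximum. This edge carries infinite Fisher information exactly when $k\le4$. The same dichotomy, with its logarithmic borderline, is classical for location families [9, 19] and underlies regression with nonregular errors [8, 16]. Here the edge is created by the geometry, and its position depends nonlinearly on the unknown gradient.

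Section 2 introduces the model and the two classes of estimators. In Section 3, we first bound the risk of the kernel estimator from both sides. We then prove the minimax lower bound and construct an estimator that attains it.

## 2 Definitions and assumptions

Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=r(X)+\varepsilon$. Fix $L\ge\max\{1,v_g(M)\}$, where $v_g$ is the volume measure. For $\sigma\in[0,1]$, let $\mathcal P(\sigma)$ be the set of laws such that:

**(A1)** $X$ has an $L$-Lipschitz density $f\ge1/L$;

**(A2)** $r$ is of class $C^2$, and $|r|$, $|\nabla r|$ and $|\nabla^2r|$ are at most $L$;

**(A3)** $\varepsilon$ is independent of $X$ and symmetric, and $|\varepsilon|\le\sigma$.

For $d_g(p,x)<\mathrm{inj}_g(M)$, let $\theta_p(x)$ be the Jacobian of $\exp_p$ at $\exp_p^{-1}(x)$, and put $\theta_p(x)=0$ otherwise. This function is symmetric in $p$ and $x$. The classical expansion in normal coordinates can be written

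$$\theta_p(\exp_p(te))=1-\frac{t^2}{6}q_t(e),\qquad q_0(e)=\mathrm{Ric}_p(e,e),\qquad |e|=1, \tag{1}$$

where $q_t(e)$ is smooth in $(p,t,e)$ for small $t\ge0$.

Let $K\ge0$ be continuous on $\mathbb R_+$, with support $[0,1]$ and $\int_{\mathbb R^d}K(|u|)du=1$. For $0<h<\mathrm{inj}_g(M)$, the estimator of [14] is

$$r_n(p)=\frac{\sum_iW_iY_i}{\sum_iW_i},\qquad W_i=\frac{K(D_i/h)}{\theta_p(X_i)},\qquad D_i=d_g(p,X_i), \tag{2}$$

with $0/0=0$.

We say that $\hat r$ is *of type 1* if $\hat r(p)$ is a measurable function of $p$ and of the pairs $(D_i,Y_i)$. It is *of type 2* if $\hat r(p)$ is a measurable function of $p$ and of the triples $(D_i,\theta_p(X_i),Y_i)$. In both cases it may depend on $(M,g)$, $L$ and $\sigma$. Thus $r_n$ is of type 2.

Let $M_1=M$, and let $M_2$ be the open set of points where the Ricci tensor has $d$ distinct eigenvalues. The latter is empty if $d=2$. Fix $j\in\{1,2\}$, and assume:

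**(A4)** $\nu$ is a probability measure whose support is a compact subset of $M_j$.

We put $k=d-j\ge1$ and

$$R(\hat r)=\sup_{\mathcal P(\sigma)}\int_M\mathbb E\{\hat r(p)-r(p)\}^2d\nu(p),\qquad R_n^{(j)}=\inf_{\hat r\text{ of type }j}R(\hat r).$$

A Dirac mass $\nu$ gives the pointwise mean squared error. When $M_j=M$, the normalized volume gives the mean integrated squared error, up to the factor $v_g(M)$.

The rate is expressed through the function

$$J(\eta)=\int_0^1\frac{x^{k/2-1}}{(x+\eta)^2}\,dx .$$

We have $J(\eta)\asymp\eta^{-2}$ for $\eta\ge1$, while for $0<\eta\le2$,

$$J(\eta)\asymp\eta^{k/2-2}\ \ (k\le3),\qquad J(\eta)\asymp\log(4/\eta)\ \ (k=4),\qquad J(\eta)\asymp1\ \ (k\ge5). \tag{3}$$

Define $h_n>0$ by

$$n\,h_n^{d+2}\,J(h_n+\sigma/h_n)=1. \tag{4}$$

The function $h^2J(h+\sigma/h)=\int_0^1x^{k/2-1}(1+x/h+\sigma/h^2)^{-2}dx$ increases with $h$. Hence $h_n$ exists and is unique, and any $h$ that satisfies (4) up to constants is of the same order as $h_n$. Moreover $h_n=O(n^{-1/(d+4)})$, uniformly in $\sigma$.

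**Example 2.1** If $M$ has constant curvature, then $\theta$ is a function of the distance and the two types coincide. On spheres and flat tori, the results for $j=1$ therefore apply to everything that can be computed from the data in (2).

**Example 2.2** Let $M=SO(3)$ carry the left-invariant metric with an orthonormal frame satisfying $[e_2,e_3]=3e_1$, $[e_3,e_1]=4e_2$ and $[e_1,e_2]=5e_3$. By Milnor's formulas [12], the Ricci eigenvalues are $4$, $6$ and $12$, so $M_2=M$. The noiseless minimax rate of type 2 will be $n^{-8/7}$, whereas it is $n^{-1}$ for a bi-invariant metric.

## 3 Convergence properties

The positive constants $c,C,c_1,C_0,\dots$ depend only on $(M,g)$, $L$, $K$ and the support of $\nu$. All statements hold for $n$ larger than such a constant, uniformly in $\sigma\in[0,1]$ and in $p\in\operatorname{supp}\nu$.

We identify $T_pM$ isometrically with $\mathbb R^d$ and denote its closed unit ball by $B$. For the bandwidth $h$ under consideration, we write $N=nh^d$. Finally, we fix a smooth embedding $\Phi$ of $M$ into the unit sphere of some Euclidean space. Then $|\Phi(x)-\Phi(y)|\asymp d_g(x,y)$.

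**Theorem 3.1 (Risk of $r_n$.)** *Let $\nu$ be any probability measure on $M$. With the bandwidth $h_*=\max\{n^{-1/(d+2)},(\sigma^2/n)^{1/(d+4)}\}$,*

$$R(r_n)\le Ch_*^4. \tag{5}$$

*For every bandwidth $0<h<\mathrm{inj}_g(M)$,*

$$R(r_n)\ge c\,n^{-4/(d+2)}. \tag{6}$$

*Both bounds also hold for the type 1 estimator obtained by replacing $\theta$ by $1$ in (2).*

**Proof**

*Proof of Eq. (5).* Expand $r$ in normal coordinates at $p$. Since $K(|u|)$ is even and $f$ is Lipschitz,

$$|\mathbb EW_1(Y_1-r(p))|\le Ch^{d+2},\qquad \mathbb EW_1^2(Y_1-r(p))^2\le Ch^d(h^2+\sigma^2).$$

By Chernoff's bound, $\sum W_i\ge cN$ outside an event of probability $e^{-cN}$. The error is always at most $2L+1$. Hence

$$\mathbb E\{r_n(p)-r(p)\}^2\le C\Big(h^4+\frac{h^2+\sigma^2}{N}+e^{-cN}\Big).$$

For $h=h_*$ we have $N\ge h^{-2}$ and $N\ge\sigma^2h^{-4}$, which gives (5).

*Proof of Eq. (6).* Take $f$ uniform and $\varepsilon=0$, and let $r$ run through small multiples of the coordinates of $\Phi$. Averaging over the coordinates, it suffices to bound $\mathbb E|V|^2$ from below, where

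$$V=\frac{S}{\sum W_i},\qquad S=\sum_iW_i(\Phi(X_i)-\Phi(p)),$$

and $V=-\Phi(p)$ if $\sum W_i=0$. Note that $\mathbb E\sum W_i\le CN$. Let $N_0$ be a large constant.

If $N\le N_0$, the ball of radius $h$ about $p$ contains no observation with probability at least $c$. Then $|V|=1$.

Suppose that $N>N_0$ and $h\ge n^{-1/(d+2)}$. Choose a compact interval of positive length in $(0,1)$ on which $K\ge c$. With probability at least $1/2$, at least $cN$ of the $D_i/h$ lie in it, and $\sum W_i\le CN$. Since $|\Phi|=1$, on this event

$$|V|\ge-\langle V,\Phi(p)\rangle=\frac{\sum W_i|\Phi(X_i)-\Phi(p)|^2}{2\sum W_i}\ge ch^2 .$$

Suppose finally that $N>N_0$ and $h<n^{-1/(d+2)}$. The terms of $S$ are bounded by $Ch$ and have second moment of order $h^{d+2}$. Hence

$$\mathbb E|S|^2\ge cNh^2,\qquad \mathbb E|S|^4\le C\big(|\mathbb ES|^4+N^2h^4\big)\le C(\mathbb E|S|^2)^2 .$$

By the Paley–Zygmund and Markov inequalities, $|S|^2\ge cNh^2$ and $\sum W_i\le CN$ hold together with probability at least $c$. Thus $\mathbb E|V|^2\ge ch^{2-d}/n\ge cn^{-4/(d+2)}$, because $d\ge2$.

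All these estimates remain valid when $\theta$ is replaced by $1$. □

We turn to the lower bound. For finite measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use that $H$ is a metric, that it is contracted by Markov kernels, and that $H^2(P+P',Q+Q')\le H^2(P,Q)+H^2(P',Q')$.

Let $\varepsilon=\sigma\varepsilon_0$, where $\varepsilon_0$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a square integrable derivative. So the squared Hellinger distance between the laws of $\varepsilon_0$ and $\varepsilon_0+x$ is at most $C\min\{1,x^2\}$.

For $u\in B\setminus\{0\}$, put $\theta_h(u)=\theta_p(\exp_p(hu))$ and

$$T(u)=|u|\quad(j=1),\qquad T(u)=\big(|u|,\ q_{h|u|}(u/|u|)\big)\quad(j=2).$$

By (1), $T(u)$ is exactly what an estimator of type $j$ knows about the covariate $\exp_p(hu)$. For $b\in B$ and a smooth function $\omega$ on $B$, let $Q_{b,\omega}$ be the image of $\theta_h(u)du\otimes\mathrm{Law}(\varepsilon)$ under

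$$(u,\varepsilon)\mapsto\big(T(u),\ \langle b,u\rangle+h\omega(u)+\varepsilon/h\big).$$

**Lemma 3.2 (Hellinger bound.)** *Assume (A4), fix a constant $C_0$, and let $h$ be small enough. There is a function $\mathcal H$ on $B$ such that $H^2(Q_{b,\omega},Q_{b,0})\le\mathcal H(b)$ whenever $\|\omega\|_{C^2(B)}\le C_0$, and*

$$\int_B\mathcal H(b)\,db\le Ch^2J(h+\sigma/h).$$

**Proof**

*The level sets of $T$.* If $j=1$, let $\rho(u)=|u|$, and let $\Pi(u)$ be the orthogonal projection onto $u^\perp$.

If $j=2$, let $\Gamma(u)$ be the spherical gradient of $q_{h|u|}$ at $u/|u|$. Then $|\Gamma|\le C$ and $|\nabla\Gamma|\le C/|u|$. Put $\rho(u)=c|u||\Gamma(u)|$, with $c$ chosen so that $\rho\le1$. Where $\rho>0$, let $\Pi(u)$ be the orthogonal projection onto $\{u,\Gamma(u)\}^\perp$.

In both cases, on $\{\rho>0\}$ the map $\Pi$ is the projection onto $\ker dT$ and has rank $k$. Moreover,

$$|\nabla\rho|\le C,\qquad|\nabla\Pi|\le C/\rho,\qquad\int_B\rho^{-k/2}du\le C. \tag{7}$$

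Only the last bound for $j=2$ needs comment. Since the Ricci eigenvalues are distinct, $q_0$ is a Morse function on the sphere with $2d$ critical points. The same holds for $q_t$ when $t$ is small, and the norm of its gradient is at least $c$ times the distance to its critical set. The bound follows in polar coordinates, because $k/2<d-1$.

Put $\eta=h+\sigma/h$, $\beta(u)=|\Pi(u)b|$, and $\ell_s(u)=\langle b,u\rangle+s\omega(u)$ for $0\le s\le h$. Let $\chi=\chi_0(\rho\beta^2/\eta)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function $\chi$ vanishes where $\rho<\eta$, so it is smooth on $B$. We split $\theta_h\,du$ into $(1-\chi^2)\theta_h\,du$ and $\chi^2\theta_h\,du$.

*The first part.* This part is carried by $\{\rho\beta^2\le2\eta\}$. Given $u$, the two responses are translates of $\varepsilon/h$ that differ by at most $C_0h$. The contribution to $H^2$ is therefore at most

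$$C\min\{1,h^4/\sigma^2\}\int_{\rho\beta^2\le2\eta}du\le Ch^2\int_{\rho\beta^2\le2\eta}\eta^{-2}du. \tag{8}$$

*The second part.* Here we discard the noise, which can only increase $H$. On the support of $\chi$ we have $\beta\ge\sqrt h$, and hence $|\Pi\nabla\ell_s|\ge\beta/2$. Near this support, define

$$V_s=\omega\,\frac{\Pi\nabla\ell_s}{|\Pi\nabla\ell_s|^2}.$$

Then $dT(V_s)=0$ and $d\ell_s(V_s)=\omega$. By (7),

$$|V_s|\le C/\beta,\qquad|\operatorname{div}V_s|\le C/(\rho\beta^2),\qquad|\nabla(\rho\beta^2)|\le C\beta .$$

Since $\rho\beta^2\asymp\eta$ where $\nabla\chi\ne0$, it follows that

$$|\operatorname{div}(\chi^2\theta_hV_s)|\le C\chi/(\rho\beta^2). \tag{9}$$

The map $F_s=(T,\ell_s)$ is a submersion on the support of $\chi$. So the image of $\chi^2\theta_h\,du$ under $F_s$ has a density $g_s$ that depends smoothly on $s$. For a smooth test function $\zeta$,

$$\frac d{ds}\int_B\zeta(F_s)\chi^2\theta_h=\int_BV_s(\zeta\circ F_s)\,\chi^2\theta_h=-\int_B\zeta(F_s)\operatorname{div}(\chi^2\theta_hV_s).$$

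There is no boundary term, because $V_s$ is tangent to $\partial B$. Thus $\partial_sg_s$ is the density of the image of $-\operatorname{div}(\chi^2\theta_hV_s)du$. The Cauchy–Schwarz inequality on the fibres of $F_s$, together with (9), gives

$$\int_{g_s>0}\frac{(\partial_sg_s)^2}{g_s}\le C\int_{\rho\beta^2\ge\eta}(\rho\beta^2)^{-2}du .$$

Consequently,

$$\int(\sqrt{g_h}-\sqrt{g_0})^2\le\frac h4\int_0^h\!\int_{g_s>0}\frac{(\partial_sg_s)^2}{g_s}\,ds\le Ch^2\int_{\rho\beta^2\ge\eta}(\rho\beta^2)^{-2}du. \tag{10}$$

*Integration in $b$.* By (8) and (10), we may take $\mathcal H(b)=Ch^2\int_B(\eta+\rho\beta^2)^{-2}du$. For fixed $u$, since $\Pi(u)$ has rank $k$ and $\rho\le1$,

$$\int_B\frac{db}{(\eta+\rho|\Pi b|^2)^2}\le C\int_0^1\frac{x^{k/2-1}}{(\eta+\rho x)^2}dx\le C\rho^{-k/2}J(\eta).$$

We conclude with (7). □

**Theorem 3.3 (Minimax lower bound.)** *Under (A4), $R_n^{(j)}\ge c\,h_n^4$. The bound holds even if $f$ is known to be uniform and the law of the errors is known to be that of $\sigma\varepsilon_0$.*

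**Proof**

We use a random sign construction and Le Cam's two-point inequality [18, Chapter 2]. Let $h=h_n$, and let $(p_l)$ be a maximal $h/3$-separated set in $M$. Put $\psi_l(x)=1-\chi_0(3d_g(p_l,x)/h)$. The supports of these functions have bounded overlap, and $|\nabla^i\psi_l|\le Ch^{-i}$ for $i\le2$. Draw

$$r=\langle\gamma,\Phi\rangle+c_1h^2\sum_l\tau_l\psi_l,$$

where $\gamma$ is uniform in the centred ball of radius $c_1$, and the $\tau_l$ are independent fair signs, independent of $\gamma$. For $c_1$ small, (A2) holds and $|\nabla\langle\gamma,\Phi\rangle|\le1$.

Fix $p$, and let $b=\nabla\langle\gamma,\Phi\rangle(p)$. Since $\Phi$ is an immersion, $b$ has a density bounded by $C$. For $u\in B$,

$$h^{-1}\{r(\exp_p(hu))-\langle\gamma,\Phi(p)\rangle\}=\langle b,u\rangle+h\omega(u),\qquad\|\omega\|_{C^2(B)}\le C_0 .$$

Choose $l$ with $d_g(p,p_l)\le h/3$. Then $\psi_l(p)=1$, and $\psi_l$ vanishes outside the ball of radius $h$ about $p$.

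Condition on $\gamma$ and on all the signs except $\tau_l$. Let $P_\pm$ be the law of one observation of type $j$ when $\tau_l=\pm1$. These two laws agree on $\{D_1>h\}$. On $\{D_1\le h\}$ they are equal to $h^dQ_{b,\omega_\pm}/v_g(M)$, after a common change of variables. By Lemma 3.2 and the triangle inequality,

$$H^2(P_+,P_-)\le Ch^d\,\mathcal H(b).$$

By (4), the prior mean of $nH^2(P_+,P_-)$ is at most $C$. With prior probability at least $1/2$, we thus have $H^2(P_+,P_-)\le2C/n$, and then

$$\int\min\{dP_+^{\otimes n},dP_-^{\otimes n}\}\ge\tfrac12\big(1-\tfrac12H^2(P_+,P_-)\big)^{2n}\ge c .$$

The two values of $r(p)$ differ by $2c_1h^2$. Hence every estimator of type $j$ has Bayes risk at least $ch^4$ at $p$. The prior does not depend on $p$, so we may integrate with respect to $\nu$. □

If $k\ge5$ or $\sigma\ge h_n$, then $J(h_n+\sigma/h_n)\le C\min\{1,h_n^2/\sigma^2\}$. By (4), $h_*\le Ch_n$, and Theorem 3.1 already matches the lower bound. We now construct an estimator for the remaining case:

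$$k\le4,\qquad h=h_n,\qquad\sigma<h .$$

Put $\eta=h+\sigma/h$ if $k\le3$, and $\eta=\max\{h+\sigma/h,\sqrt h\}$ if $k=4$. Then $h\le\eta\le2$, and (3) and (4) give

$$Nh^2J(\eta)\ge c,\qquad N\eta^{k/2}\ge c\,\eta/h,\qquad N\ge c\,h^{-1/2}. \tag{11}$$

For $k=4$, the first bound uses $\log(4/\sqrt h)\ge\frac12\log(4/h)$, and the second uses $\eta/h\ge h^{-1/2}\ge c\log(4/h)$.

We retain only the observations with $h/2\le D_i\le h$. For these, write

$$X_i=\exp_p(ht_iE_i),\qquad t_i=D_i/h,\qquad|E_i|=1,\qquad Z_i=Y_i/h .$$

With $a=r(p)/h$ and $b=\nabla r(p)$, Taylor's formula gives

$$Z_i=a+t_i\langle b,E_i\rangle+\varepsilon_i/h+O(h). \tag{12}$$

Our aim is to estimate $a$ with mean squared error $O(h^2)$.

If $j=2$, put $q=q_0$ and $S_i=q_{D_i}(E_i)$. By (1), $S_i$ is observed and $S_i=q(E_i)+O(h)$. Let $I$ be the closed middle third of the interval between the two smallest Ricci eigenvalues. If $j=1$, put $q\equiv0$, $S_i=0$ and $I=\{0\}$. In both cases, define the *edge function*

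$$m_b(s)=\max\{\langle b,e\rangle:\ |e|=1,\ q(e)=s\}.$$

For $j=1$ it is just $|b|$. Since $q$ is even, $|\langle b,e\rangle|\le m_b(q(e))$.

**Lemma 3.4 (Edge functions.)** *Let $|b|,|b'|\le L$.*

*(i) For $s\in I$, $0<x\le1$ and either sign, the set*
$$\{e:\ |e|=1,\ q(e)=s,\ \pm\langle b,e\rangle\ge m_b(s)-x\}$$
*has $k$-dimensional volume at least $cx^{k/2}$.*

*(ii) If $j=2$, then $m_b$ is $C$-Lipschitz on the $c$-neighbourhood of $I$.*

*(iii) If $j=2$, then $I$ can be cut at no more than $\kappa_0=\kappa_0(d)$ points into intervals on which $m_{b'}-m_b$ is monotone.*

**Proof**

The level sets in question form a compact family of smooth closed $k$-dimensional submanifolds. On each of them, $\pm\langle b,\cdot\rangle$ has bounded Hessian, and its gradient vanishes at a maximizer. So the set in (i) contains an intrinsic ball of radius $c\sqrt x$.

For (ii), the flow of $\nabla q/|\nabla q|^2$ on the sphere carries $\{q=s\}$ onto $\{q=s'\}$, and moves points by at most $C|s-s'|$.

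For (iii), the Tarski–Seidenberg theorem shows that $m_{b'}(s)-m_b(s)$ is semialgebraic jointly in $s$, $b$, $b'$ and the coefficients of $q$. We use two standard facts [7, Chapter 3]. A semialgebraic function of one variable is locally constant or locally strictly monotone outside a finite set. The cardinalities in a semialgebraic family of finite sets are bounded. Applying the second fact to the exceptional sets of the first, and using continuity, proves (iii). □

If $j=2$, divide $I$ into $\kappa=6\kappa_0+5$ consecutive closed cells $I_1,\dots,I_\kappa$ of equal length. If $j=1$, there is a single cell $I_1=I$, and the "middle half" of this cell means the cell itself.

*First step.* Using the first half of the sample, put

$$A_l^\pm(a',b')=\max_{i:\,S_i\in I_l}\big\{\pm(Z_i-a')-t_im_{b'}(S_i)\big\},\qquad A(a',b')=\max_{l,\pm}|A_l^\pm(a',b')| .$$

Let $(\tilde a,\tilde b)$ be a measurably chosen minimizer of $A(\cdot,\cdot)$ on the compact set $\{|a'|\le L/h,\ |b'|\le L\}$. Write $A=A(a,b)$ for the value at the true parameters. If some cell contains no $S_i$, put $A=\infty$ and $\hat r(p)=0$, and stop.

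Let $\Delta=m_{\tilde b}-m_b$. If $j=2$, call $I_l$ *good* when $1<l<\kappa$ and $\Delta$ is monotone on $I_{l-1}\cup I_l\cup I_{l+1}$. By Lemma 3.4(iii), at most $3\kappa_0+2$ cells are not good, so the good cells are a strict majority. If $j=1$, then $\Delta$ is a constant, and we call the single cell good.

**Lemma 3.5 (Preliminary estimator.)** *If $A<\infty$, then $|\tilde a-a|\le2A$, and $|\Delta|\le4A$ on every good cell. For every large enough constant $C_1$,*

$$\mathbb P(A=\infty)\le Ch^4,\qquad\mathbb E\big[A^2\,\mathbf 1\{C_1\eta<A<\infty\}\big]\le Ch^2. \tag{13}$$

**Proof**

Let $\delta=\tilde a-a$. Passing from $(a,b)$ to $(\tilde a,\tilde b)$ subtracts $\pm\delta+t_i\Delta(S_i)$ from the $i$th term in $A_l^\pm$. We have $A(\tilde a,\tilde b)\le A$. So the subtracted quantity is at least $-2A$ at an index attaining $A_l^\pm(a,b)$, and at most $2A$ at an index attaining $A_l^\pm(\tilde a,\tilde b)$. Choosing the signs suitably, we find in every cell indices $i$ and $i'$ such that

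$$t_i\Delta(S_i)\ge|\delta|-2A,\qquad t_{i'}\Delta(S_{i'})\le2A-|\delta|. \tag{14}$$

If $|\delta|>2A$, then $\Delta$ takes both strict signs on every cell. This is impossible for $j=1$. For $j=2$, it contradicts monotonicity across the two neighbours of a good cell. Hence $|\delta|\le2A$.

Since $t_i\ge1/2$, (14) also shows that every cell contains a point where $\Delta\ge-4A$ and a point where $\Delta\le4A$. For $j=1$ this gives $|\Delta|\le4A$. For $j=2$, apply it to the two neighbours of a good cell and use monotonicity.

We now prove (13). By (12) and Lemma 3.4(ii),

$$|Z_i-a|\le t_im_b(S_i)+C\eta\qquad\text{whenever }S_i\in I. \tag{15}$$

Thus $A_l^\pm(a,b)\le C\eta$. Conversely, fix $l$, a sign and $0<x\le1$. Consider the event that observation $i$ is retained, that $q(E_i)$ lies in the middle half of $I_l$, and that $\pm\langle b,E_i\rangle\ge m_b(q(E_i))-x$. By Lemma 3.4(i) and the coarea formula, it has probability at least $ch^dx^{k/2}$. It implies that $S_i\in I_l$ and $A_l^\pm(a,b)\ge-x-C\eta$. Therefore

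$$\mathbb P(A>C\eta+x)\le C\exp(-cNx^{k/2}),\qquad0<x\le1 .$$

Taking $x=1$ and using (11) gives the first bound in (13).

When $A$ is finite, it is at most $C$, by (12). So, for $C_1$ large, the last display and (11) yield

$$\mathbb P(C_1\eta y<A<\infty)\le C\exp\big(-c(\eta/h)y^{k/2}\big),\qquad y\ge1 .$$

Integrating in $y$ bounds the expectation in (13) by $C\eta^2e^{-c\eta/h}\le Ch^2$. □

*Second step.* Fix a large constant $C_1\ge1$ for which (13) holds and which exceeds the constant in (15). If $j=2$, let $w_l(s)=\operatorname{dist}(s,\mathbb R\setminus I_l)^2$. If $j=1$, let $w_1\equiv1$. Put $\phi(x)=1/\max\{x,\eta\}$. For a retained observation in the second half of the sample with $S_i\in I_l$, set

$$G_i^\pm(a')=t_im_{\tilde b}(S_i)+11C_1\eta\mp(Z_i-a'),$$

$$\Psi_{i,l}(a')=w_l(S_i)\big\{\phi(G_i^+(a'))-\phi(G_i^-(a'))\big\}.$$

For the other observations of the second half, set $\Psi_{i,l}=0$. These functions are nonincreasing in $a'$.

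Let $\hat a_l$ be the supremum of those $a'\in[\tilde a-3C_1\eta,\tilde a+3C_1\eta]$ for which $\sum_i\Psi_{i,l}(a')>0$, or the left endpoint if there are none. Finally, let $\hat a$ be the median of the $\hat a_l$, and put

$$\hat r(p)=h\,\hat a .$$

This estimator is of type $j$.

**Theorem 3.6 (Minimax risk.)** *For the model (A1)–(A3), under (A4), and uniformly in $\sigma\in[0,1]$,*

$$c\,h_n^4\le R_n^{(j)}\le C\,h_n^4 .$$

**Proof**

By Theorems 3.1 and 3.3, it remains to bound the risk of the estimator just constructed.

If $C_1\eta<A<\infty$, then $|\hat a-a|\le2A+3C_1\eta\le5A$. If $A=\infty$, then $|\hat r(p)-r(p)|\le L$. By (13), these two events contribute at most $Ch^4$ to the risk.

Now condition on the first half of the sample, and suppose that $A\le C_1\eta$. Since the good cells are a strict majority, $|\hat a-a|$ is at most the largest of the $|\hat a_l-a|$ over the good cells. It therefore suffices to prove that

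$$\mathbb E(\hat a_l-a)^2\le Ch^2 \tag{16}$$

for each good cell. Fix one, and drop the indices $i$ and $l$.

*Slope and variance.* Write $G^\pm=G^\pm(a)$. By (15) and Lemma 3.5, $G^\pm\ge6C_1\eta$ wherever $w(S)>0$. Put

$$\mathcal J=h^{-d}\,\mathbb E\Big[w(S)\big\{(G^+)^{-2}+(G^-)^{-2}\big\}\Big],$$

where the integrand is zero unless the observation is retained and $S\in I_l$.

Suppose that $q(E)$ lies in the middle half of the cell. Then $w(S)\ge c$ and

$$G^+\le m_b(q(E))-\langle b,E\rangle+C\eta .$$

Integrating the decreasing function $x\mapsto(x+C\eta)^{-2}$ against the bound of Lemma 3.4(i), we obtain

$$\mathcal J\ge cJ(\eta)\ge c. \tag{17}$$

For $|x|\le C_1\eta$, we have $G^\pm(a+x)=G^\pm\pm x\asymp G^\pm$, and the truncation in $\phi$ is inactive. There $\phi'=-\phi^2$. Hence, for $0\le x\le C_1\eta$,

$$\begin{gathered}\mathbb E\Psi(a+x)\le\mathbb E\Psi(a)-cxh^d\mathcal J,\qquad\mathbb E\Psi(a-x)\ge\mathbb E\Psi(a)+cxh^d\mathcal J,\\ \mathbb E\Psi(a\pm x)^2\le Ch^d\mathcal J,\qquad|\Psi(a\pm x)|\le C/\eta .\end{gathered} \tag{18}$$

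*Bias.* Regard $S$ and $G^\pm$ as functions of $u=tE$ and $\varepsilon$. On the shell $1/2\le|u|\le1$, the law of $u$ is $h^df_h(u)du$, where $c\le f_h\le C$ and $|f_h(u)-f_h(-u)|\le Ch$.

In the second term of $\mathbb E\Psi(a)$, substitute $(-u,-\varepsilon)$ for $(u,\varepsilon)$. By (A3),

$$\mathbb E\Psi(a)=h^d\int_{1/2\le|u|\le1}\mathbb E_\varepsilon\Big[\frac{w\,f_h(u)}{G}-\frac{w^*f_h(-u)}{G^*}\Big]du,$$

where $w=w(S(u))$, $w^*=w(S(-u))$, $G=G^+(u,\varepsilon)$ and $G^*=G^-(-u,-\varepsilon)$.

Since $q$ is even, $|S(u)-S(-u)|\le Ch$, and so $|\sqrt w-\sqrt{w^*}|\le Ch$. Where $w+w^*>0$, the formulas for $G$ and $G^*$ both make sense, and (12) and Lemma 3.4(ii) give $|G-G^*|\le Ch$. This last constant does not depend on $C_1$, so we may assume that $C_1$ exceeds it. One of $G$ and $G^*$ is at least $6C_1\eta$, and hence $G\asymp G^*$. The expression in brackets is therefore bounded in absolute value by

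$$Ch\Big(\frac w{G^2}+\frac{w^*}{(G^*)^2}+\frac{\sqrt w}{G}+\frac{\sqrt{w^*}}{G^*}\Big).$$

By the Cauchy–Schwarz inequality and (17),

$$|\mathbb E\Psi(a)|\le Ch^{d+1}(\mathcal J+\sqrt{\mathcal J})\le Ch^{d+1}\mathcal J. \tag{19}$$

*Conclusion.* Let $C_2$ be large, and let $C_2h\le x\le C_1\eta$. Since $|\tilde a-a|\le2C_1\eta$, both $a+x$ and $a-x$ lie in the search interval. If $|\hat a_l-a|>x$, monotonicity implies that $\sum_i\Psi_i(a+x)\ge0$ or $\sum_i\Psi_i(a-x)\le0$.

By (18) and (19), the first sum has mean at most $-cxN\mathcal J$, and the second has mean at least $cxN\mathcal J$. Bernstein's inequality, followed by (17) and (11), gives

$$\mathbb P(|\hat a_l-a|>x)\le2\exp\Big(-\frac{c\,(xN\mathcal J)^2}{N\mathcal J+xN\mathcal J/\eta}\Big)\le2e^{-cN\mathcal Jx^2}\le2e^{-cx^2/h^2}.$$

We always have $|\hat a_l-a|\le5C_1\eta$. Applying the last bound at $x/5$ therefore extends it, with a smaller $c$, to every $x\ge5C_2h$. This proves (16). Multiplying by $h^2$ and integrating with respect to $\nu$ completes the proof. □

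**Corollary 3.7** *Under the assumptions of Theorem 3.6, let $h_0=n^{-1/(d+2)}$. If $\sigma\ge h_0$, then $R_n^{(j)}\asymp(\sigma^2/n)^{4/(d+4)}$. If $\sigma\le h_0$, then, with $k=d-j$,*

$$R_n^{(j)}\asymp\begin{cases}n^{-4/(d+2)},&k\ge5,\\[2pt] \Big(n\log\dfrac{4}{h_0+\sigma/h_0}\Big)^{-4/(d+2)},&k=4,\\[6pt] (\sigma^{4-k}/n^2)^{4/(2d+8-k)},&k\le3,\ \ \sigma\ge n^{-4/(2d+k)},\\[2pt] n^{-8/(2d+k)},&k\le3,\ \ \sigma\le n^{-4/(2d+k)}.\end{cases}$$

*If $k\ge5$ or $\sigma\ge h_0$, the kernel estimator with bandwidth $h_*$ has risk $O(R_n^{(j)})$. If $k\le4$ and $\sigma=\sigma_n=o(h_0)$, then $R(r_n)/R_n^{(j)}\to\infty$ for every bandwidth sequence in $(0,\mathrm{inj}_g(M))$.*

**Proof**

By the estimates of $J$ in Section 2, the fourth root of each stated rate satisfies (4) up to constants. The last two assertions then follow from Theorem 3.1. □

## 4 Concluding remarks

**Remark 4.1** The role of the volume density is discussed in [14, Remark 4.3]. Used as a weight, it does not affect the bounds of Theorem 3.1. Used as data, it gives directional information on the covariate. At points with distinct Ricci eigenvalues, this improves the noiseless minimax risk by a power of $n$ for $d=3,4,5$, by the factor $(\log n)^{1/2}$ for $d=6$, and by at most a constant for $d\ge7$.

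**Remark 4.2** An estimator of type 1 is also of type 2. So the upper bounds for $j=1$ apply to type 2 at every point. In particular, for $2\le d\le5$ and $\sigma=o(n^{-1/(d+2)})$, the rate of the kernel estimator can be improved on every closed manifold. The exact rate of type 2 is obtained here where $\theta_p$ is radial, by the case $j=1$, and where the Ricci eigenvalues are distinct. We do not determine it at other points.

**Remark 4.3** The lower bounds use a uniform design, smooth regression functions and bounded responses, so they hold within the assumptions of [14, Theorem 3.6]. The bound (5) needs only bounded responses with conditional mean $r(X)$ and conditional variance at most $\sigma^2$. The improvement for $k\le4$ uses (A3) in full, and the estimator requires knowledge of $L$ and $\sigma$.

## References

[1] E. Bae and W. Polonik. Kernel smoothing on manifolds. arXiv:2601.16777, 2026.

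[2] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.*, 160:93–104, 2017.

[3] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[4] M.D. Cattaneo, R. Titiunik, and R. Yu. Estimation and inference in boundary discontinuity designs: distance-based methods. Preprint, 2025.

[5] M.-Y. Cheng and H.-T. Wu. Local linear regression on manifolds and its geometric interpretation. *J. Amer. Statist. Assoc.*, 108:1421–1434, 2013.

[6] R. DeVore, R.D. Nowak, R. Parhi, G. Petrova, and J.W. Siegel. Optimal recovery meets minimax estimation. Preprint, 2025.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] P. Hall and I. Van Keilegom. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15:614–633, 2009.

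[9] I.A. Ibragimov and R.Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[10] C.J. Im and J.M. Jeon. Local Fréchet regression with Riemannian predictors. arXiv:2607.24293, 2026.

[11] D. Krieg and M. Sonnleitner. Function recovery on manifolds using scattered data. *J. Approx. Theory*, 305, 2025.

[12] J. Milnor. Curvatures of left invariant metrics on Lie groups. *Adv. Math.*, 21:293–329, 1976.

[13] B. Pelletier. Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.*, 73:297–304, 2005.

[14] B. Pelletier. Non-parametric regression estimation on closed Riemannian manifolds. *J. Nonparametr. Stat.*, 18:57–67, 2006.

[15] A. Singer. From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.*, 21:128–134, 2006.

[16] R.L. Smith. Nonregular regression. *Biometrika*, 81:173–183, 1994.

[17] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

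[18] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.*, 43:113–122, 1972.
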